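\documentclass[12pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\To}{\rightrightarrows}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\ve}{\varepsilon}
\newcommand{\thalb}{\tfrac12}
\newcommand{\ZZ}{\widetilde Z}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\menge}[2]{\big\{{#1}\mid{#2}\big\}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
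\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily Monotone Operators with Enlargements:\\
a Converse to the Br{\o}ndsted--Rockafellar Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The enlargements of a maximally monotone operator are known to stay close
to its graph in two situations: when the operator is of Gossez type (D),
and when it is non-enlargeable. We prove a converse in every Banach space.
The Br{\o}ndsted--Rockafellar property, in its negatively aligned form,
holds in all equivalent norms if and only if one of these two situations
occurs. Alignment is not needed for linear relations, or when the range of
the enlargements has nonempty relative interior, but an example shows that
it cannot be omitted in general. We also answer a question of Borwein and
Yao by showing that type (BR) depends on the norm. Finally, in any fixed
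norm, an operator is of type (D) if and only if its sums with positive
symmetric operators of rank at most one are all of type (BR).
\end{abstract}

\section{Introduction}

Convex subdifferentials are the model for maximally monotone operators,
and much of the theory asks which of their properties survive in a general
Banach space. For background we refer to the book \cite{Si08} and the
survey \cite{BY}.

One such property is the theorem of Br{\o}ndsted and Rockafellar \cite{BR},
which places each point of the graph of $\partial_\ve f$ within distance
$\sqrt\ve$ of the graph of $\partial f$. For a maximally monotone operator
$A$, the part of $\partial_\ve f$ is played by the enlargement $A_\ve$ of
\cite{BIS}. If the analogous estimate holds, then $A$ is said to be
\emph{of type (BR)} \cite{Si99}. This is what justifies treating $A_\ve$ as
an approximation of $A$.

Two reasons for the estimate are known. The first is that $A$ is of Gossez
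type (D) \cite{MS08,MS10}, as is always the case in a reflexive space. The
displacement to the graph can then be chosen \emph{negatively aligned}: the
pairing of its two components is almost minus the product of their norms
(see \cite{Si99,Si14}). The second reason is that $A$ is
\emph{non-enlargeable}, so that there is nothing to approximate. Such
operators were studied by Burachik and Iusem \cite{BI}, by Svaiter
\cite{SV}, and by Borwein, Burachik and Yao \cite{BBY}, who record that they
are of type (BR). The operators in \cite{BBWY1,BY} which are of type (BR)
but not of type (D) are all of this second kind.

Type (D) has been identified with type (NI) \cite{MS10}, with type (FP)
\cite{BBWY2} and with quasidensity \cite{Si14}. To our knowledge, there has
been no such result for type (BR). Borwein and Yao \cite[Section~2.1]{BY}
left open even whether this class depends on the norm.

The main purpose of this paper is to show that, for the aligned estimate in
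all equivalent norms, the two reasons above are the only ones (see
Section~\ref{s:main}). Theorem~\ref{t:main} states that an arbitrary
maximally monotone operator satisfies that estimate \emph{if and only if it
is of type (D) or non-enlargeable}. Thus the type of an enlargeable
operator can be read off from the behaviour of its enlargements. The
closest earlier result is the dichotomy of Marques Alves and Svaiter
\cite{MS09,MS10} for operators with a unique extension to the bidual. It
served as our model, and it follows from Theorem~\ref{t:sep}, on which our
proof rests.

We then remove the alignment condition for linear relations, and for all
operators whose enlargements have a range with nonempty relative interior
(Theorem~\ref{t:bri}). Example~\ref{e:norm} settles the question of Borwein
and Yao. Example~\ref{e:half} shows that, without alignment, further
nonlinear operators do appear. We do not classify those exceptions.

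Our second purpose is to obtain converses in which the norm stays fixed
(see Section~\ref{s:sums}). Theorem~\ref{t:rank1} shows that \emph{type (D)
is exactly the part of type (BR) that is stable under rank-one
perturbations}. Theorem~\ref{t:skew} recovers the dichotomy from skew
perturbations of rank two.

\section{Technical Preliminaries}

Let $X$ be a real Banach space with norm $\|\cdot\|$, viewed as a subspace
of $X^{**}$. All duality pairings are written $\scal{\cdot}{\cdot}$.
Whenever $X$ is given an equivalent norm, $X^*$ and $X^{**}$ carry the
corresponding dual norms. We set
\[
Z:=X\times X^*\subseteq \ZZ:=X^{**}\times X^*.
\]
For $v=(v^{**},v^*)$ and $w=(w^{**},w^*)$ in $\ZZ$, put
\[
q(w):=\scal{w^{**}}{w^*},\qquad
[v,w]:=\scal{v^{**}}{w^*}+\scal{w^{**}}{v^*}.
\]
Then $q(v+w)=q(v)+[v,w]+q(w)$, and the bracket identifies $\ZZ$ with the
dual of $Z$. For $t\in\RR$ we have
\begin{equation}\label{e:id}
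q\big((1-t)v+tw\big)=(1-t)q(v)+tq(w)-t(1-t)q(v-w).
\end{equation}

An operator $A\colon X\To X^*$ with graph $\gra A\subseteq Z$ is
\emph{monotone} if $q(b-c)\geq0$ for all $b,c\in\gra A$. It is
\emph{maximally monotone} if, in addition, no larger subset of $Z$ has this
property. It is a \emph{linear relation} if $\gra A$ is a linear subspace.
A continuous linear map $S\colon X\to X^*$ is \emph{skew} if
$\scal{x}{Sx}=0$ for all $x\in X$. For a monotone operator $A$ with
nonempty graph, define
\begin{equation}\label{e:delta}
\delta_A(w):=\inf_{b\in\gra A}q(w-b),\qquad w\in\ZZ.
\end{equation}
The \emph{Fitzpatrick function} \cite{Fitz} is the convex function
$F_A:=q-\delta_A$ on $Z$. For $\ve\geq0$, the \emph{enlargement} $A_\ve$ is
given by
\[
\gra A_\ve:=\menge{z\in Z}{\delta_A(z)\geq-\ve}.
\]
Hence the convex set $\dom F_A$ is the union of the graphs of the
enlargements. We call $A$ \emph{non-enlargeable} if $\dom F_A=\gra A$, and
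\emph{enlargeable} otherwise. The \emph{range of the enlargements} is the
convex set
\[
R_A:=\bigcup_{\ve\geq0}\ran A_\ve\subseteq X^*.
\]
We write $\ri R_A$ for its interior relative to its closed affine hull.

Let $A$ be maximally monotone. Then $A$ is \emph{of type (D)} \cite{Go71} if
each $w\in\ZZ$ with $\delta_A(w)\geq0$ is the weak$^*\times$norm limit of a
bounded net in $\gra A$. It is \emph{of type (NI)} \cite{Si96} if the set
\[
W_A:=\menge{w\in\ZZ}{\delta_A(w)>0}
\]
is empty. None of these notions depends on the choice of equivalent norm.

The next definitions do involve the norm. We say that $A$ is
\emph{quasidense at} $(x,x^*)\in Z$ if
\begin{equation}\label{e:qd}
\inf_{(a,a^*)\in\gra A}\Big(\thalb\|x-a\|^2+\thalb\|x^*-a^*\|^2
+\scal{x-a}{x^*-a^*}\Big)=0.
\end{equation}
A monotone operator $A$ with nonempty graph is \emph{of type (BR)} if, for
all $z=(x,x^*)\in Z$ and $\alpha,\beta>0$ with $-\delta_A(z)<\alpha\beta$,
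some $(a,a^*)\in\gra A$ satisfies
\begin{equation}\label{e:br}
\|x-a\|<\alpha,\qquad\|x^*-a^*\|<\beta.
\end{equation}
It is \emph{of aligned type (BR)} if, for each $\eta>0$, the point
$(a,a^*)$ can be chosen so that also
\begin{equation}\label{e:al}
\scal{x-a}{x^*-a^*}<-\|x-a\|\,\|x^*-a^*\|+\eta.
\end{equation}
As in \cite{BY}, $A$ is \emph{isomorphically of type (BR)} if it is of type
(BR) in every equivalent norm. We say that $(a,a^*)$ is \emph{within $r$ of}
$(x,x^*)$ if $\|x-a\|\leq r$ and $\|x^*-a^*\|\leq r$. All the above
properties of $A$ are preserved when its graph is translated.

\section{Auxiliary results}

We first list the known results that we need, and then prove three
elementary lemmas.

\begin{fact}[Fitzpatrick]\emph{(See \cite[Corollary~3.9]{Fitz}.)}\label{f:fitz}
Let $A\colon X\To X^*$ be maximally monotone and $z\in Z$. Then
$\delta_A(z)\leq0$, with equality if and only if $z\in\gra A$. In particular,
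$W_A\cap Z=\varnothing$.
\end{fact}

\begin{fact}[Simons, Marques Alves--Svaiter]
\emph{(See \cite[Theorem~4.4]{MS10}.)}\label{f:D}
Let $A\colon X\To X^*$ be maximally monotone. Then $A$ is of type (D) if and
only if $W_A=\varnothing$. In that case $A$ is of type (BR), and it is
quasidense at every point of $Z$.
\end{fact}

\begin{fact}\emph{(See \cite{Go71}, and \cite{VZ} or
\cite[Theorem~8.4]{Si14}.)}\label{f:sum}
The subdifferential of a proper lower semicontinuous convex function is
maximally monotone of type (D). If $A$ and $B$ are maximally monotone of
type (D) and $\dom A\cap\inte\dom B\neq\varnothing$, then so is $A+B$.
\end{fact}

\begin{fact}\emph{(See \cite[Theorem~4.2]{BWY}.)}\label{f:aff}
A maximally monotone operator with convex graph has affine graph.
\end{fact}

\begin{fact}\emph{(See \cite[Corollary~5.9]{BBBRW}.)}\label{f:N}
Let $C\subseteq X$ be nonempty, closed and convex, with normal cone operator
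$N_C$. Then $F_{N_C}(x,x^*)=\sup_{c\in C}\scal{c}{x^*}$ if $x\in C$, and
$F_{N_C}(x,x^*)=+\infty$ otherwise.
\end{fact}

\begin{lemma}\label{l:seg}
Let $A\colon X\To X^*$ be maximally monotone, $w\in W_A$ and $c\in\gra A$.
Then
\[
(1-s)c+sw\in W_A\quad\text{whenever}\quad
1-\frac{\delta_A(w)}{q(w-c)}<s<1.
\]
\end{lemma}
\begin{proof}
Note that $q(w-c)\geq\delta_A(w)>0$, so $s>0$. Apply \eqref{e:id} to $c-b$
and $w-b$, and take the infimum over $b\in\gra A$. This gives
\[
\delta_A\big((1-s)c+sw\big)\geq s\big(\delta_A(w)-(1-s)q(w-c)\big)>0.\qedhere
\]
\end{proof}

The next argument is a standard way of passing from \eqref{e:qd} to
negative alignment; compare \cite{Si99,Si14}.

\begin{lemma}\label{l:qd}
Let $A\colon X\To X^*$ be maximally monotone, and suppose that it is
quasidense at $z=(x,x^*)$ for every positive multiple of the norm. Let
$\alpha,\beta,\eta>0$ with $-\delta_A(z)<\alpha\beta$. Then some
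$(a,a^*)\in\gra A$ satisfies \eqref{e:br} and \eqref{e:al}.
\end{lemma}
\begin{proof}
Set $\ve:=-\delta_A(z)\geq0$ and let $\gamma>0$. Use \eqref{e:qd} for the norm
$\sqrt{\beta/\alpha}\,\|\cdot\|$ to obtain $b=(a,a^*)\in\gra A$ with
$\thalb s^2+\thalb t^2+q(z-b)<\gamma$, where
\[
s:=\sqrt{\beta/\alpha}\,\|x-a\|,\qquad t:=\sqrt{\alpha/\beta}\,\|x^*-a^*\|.
\]
Since $q(z-b)\geq-st$ and $q(z-b)\geq-\ve$, we get $(s-t)^2<2\gamma$ and
$s^2+t^2<2\ve+2\gamma$. Hence
$\max\{s,t\}\leq\sqrt{\ve+\gamma}+\sqrt{2\gamma}$. For small $\gamma$ this is
less than $\sqrt{\alpha\beta}$, which is \eqref{e:br}. Finally,
$q(z-b)<\gamma-st$ gives \eqref{e:al} once $\gamma\leq\eta$.
\end{proof}

Only the following simple renormings will be needed in the converse
direction.

\begin{lemma}\label{l:norm}
Let $A\colon X\To X^*$ be maximally monotone. Let $z\in Z$ and $w\in\ZZ$
satisfy $q(w-z)=0$, and write $w-z=(u^{**},u^*)$. For $\rho,\kappa>0$,
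consider the equivalent norm
\begin{equation}\label{e:test}
\|x\|_{\rho,\kappa}:=\rho\|x\|+\kappa^{-1}|\scal{x}{u^*}|.
\end{equation}
Suppose that $b\in\gra A$ is within $r$ of $z$ for this norm, and write
$b-z=(y,y^*)$. Then $q(b-z)\leq r^2$, and there is $\lambda\in\RR$ such that
\begin{equation}\label{e:dec}
|\scal{y}{u^*}|\leq r\kappa,\qquad|\lambda|\leq r/\kappa,\qquad
\|y^*-\lambda u^*\|\leq r\rho.
\end{equation}
Moreover,
\begin{equation}\label{e:wit}
\delta_A(w)\leq q(b-z)-\scal{y}{u^*}+r\rho\|u^{**}\|
\leq q(b-z)+r\big(\kappa+\rho\|u^{**}\|\big).
\end{equation}
\end{lemma}
\begin{proof}
The bound $q(b-z)\leq r^2$ is clear. Let $B_{X^*}$ be the original dual unit
ball. The set $\rho B_{X^*}+\kappa^{-1}[-1,1]u^*$ is convex and weak$^*$
compact, and its support function on $X$ is \eqref{e:test}. It is therefore
the new dual unit ball, and \eqref{e:dec} follows. Since
$\scal{u^{**}}{u^*}=0$,
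\[
\delta_A(w)\leq q(w-b)
=q(b-z)-\scal{y}{u^*}-\scal{u^{**}}{y^*-\lambda u^*}.
\]
Together with \eqref{e:dec}, this yields \eqref{e:wit}.
\end{proof}

\section{Enlargeable Operators and Type (D)}\label{s:main}

The central step does not involve the norm at all. It says that a failure
of type (D) is detected by every convex set that properly contains the
graph.

\begin{theorem}\label{t:sep}
Let $A\colon X\To X^*$ be maximally monotone and not of type (D). Let $C$ be
a convex set with $\gra A\subsetneqq C\subseteq Z$. Then there exist
$w\in W_A$ and $z\in C$ such that $q(w-z)<0$.
\end{theorem}
\begin{proof}
Suppose instead that
\begin{equation}\label{e:H}
q(w-z)\geq0,\qquad\forall w\in W_A,\ \forall z\in C.
\end{equation}

\emph{Step 1: for all $w\in W_A$, $c\in\gra A$ and $z\in C$,}
\begin{equation}\label{e:key}
\big(q(w-c)-\delta_A(w)\big)\big(q(w-z)-\delta_A(w)\big)
\geq-\delta_A(w)\,q(z-c).
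\end{equation}
Indeed, put $s_0:=1-\delta_A(w)/q(w-c)$. By Lemma~\ref{l:seg} and
\eqref{e:H}, we have $q\big((1-s)c+sw-z\big)\geq0$ for $s_0<s<1$, and hence
also for $s=s_0$. As $(1-s_0)q(w-c)=\delta_A(w)$, identity \eqref{e:id} turns
this into
\[
(1-s_0)\,q(c-z)+s_0\big(q(w-z)-\delta_A(w)\big)\geq0.
\]
Multiplying by $q(w-c)$ gives \eqref{e:key}.

From now on, fix $z\in C\setminus\gra A$. By Fact~\ref{f:fitz} we can fix
$c\in\gra A$ with $\ve:=-q(z-c)>0$. We will construct points $w\in W_A$ for
which $\delta_A(w)$ is arbitrarily large, while the left side of
\eqref{e:key} stays bounded above. By Fact~\ref{f:D}, choose $w_0\in W_A$, and
set
\[
d:=\delta_A(w_0),\qquad M:=4d+2\max\{q(z-w_0),\,q(c-w_0)\}.
\]
Both terms in the maximum are nonnegative by \eqref{e:H}.

\emph{Step 2: a cone on which $q$ is nonnegative.}
Let $0<s<\thalb$. Choose $b\in\gra A$ with $q(w_0-b)<d/(1-s)$, and put
\[
p:=(1-s)b+sw_0,\qquad u:=b-w_0,\qquad
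K:=\bigcup_{\lambda\geq0}\lambda(C-p).
\]
Then $p\in W_A$ by Lemma~\ref{l:seg}. Thus $K$ is a convex cone in $\ZZ$, and
$q\geq0$ on $K$ by \eqref{e:H}. Since $b-p=su$, we have $u\in K$. For
$y\in C$, write $\hat y:=y-p\in K$. We claim that
\begin{equation}\label{e:bd1}
q(u)\leq M,\qquad[u,\hat y]\leq M,\qquad q(\hat y)\leq M
\qquad\text{for }y\in\{z,c\}.
\end{equation}
The first bound holds because $q(u)<2d$. For the others, let $g:=(1-s)u\in K$.
Then $y-w_0=g+\hat y$, so
\[
q(y-w_0)=q(g)+[g,\hat y]+q(\hat y)\geq(1-s)[u,\hat y].
\]
This gives the second bound. The third follows from
\[
0\leq q(2g+\hat y)=2q(y-w_0)+2q(g)-q(\hat y).
\]

\emph{Step 3: using maximality.}
The point $3b-z-c$ lies in $Z$. By Fact~\ref{f:fitz}, there is $b'\in\gra A$
with $q(z+c+b'-3b)\leq0$; if the point belongs to $\gra A$, take it as $b'$.
Set $k:=\hat z+\hat c+\widehat{b'}\in K$. Then $z+c+b'-3b=k-3su$, and hence
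\begin{equation}\label{e:k1}
3s[u,k]\geq q(k)+9s^2q(u)\geq q(k).
\end{equation}
The vectors $k+(z-c)=2\hat z+\widehat{b'}$ and
$k-(z-c)=2\hat c+\widehat{b'}$ belong to $K$. Adding their values under $q$
gives $2q(k)-2\ve\geq0$, so $q(k)\geq\ve$. For $y\in\{z,c\}$ we also have
$k-\hat y\in K$, whence $[k,\hat y]\leq q(k)+q(\hat y)$. By \eqref{e:bd1} and
\eqref{e:k1}, the vector $v:=k/q(k)\in K$ therefore satisfies
\begin{equation}\label{e:bd2}
[u,v]\geq\frac1{3s},\qquad q(v)\leq\frac1\ve,\qquad
[v,\hat y]\leq1+\frac M\ve\qquad\text{for }y\in\{z,c\}.
\end{equation}

\emph{Step 4: the contradiction.}
Let $w:=p-u-v$. For each $y\in C$, the parallelogram law gives
\begin{equation}\label{e:par}
q(w-y)=q(u+v+\hat y)=\thalb q(2u+\hat y)+\thalb q(2v+\hat y)-q(u-v).
\end{equation}
The first two terms on the right are nonnegative. Taking the infimum over
$y\in\gra A$, we obtain
\begin{equation}\label{e:big}
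\delta_A(w)\geq-q(u-v)=[u,v]-q(u)-q(v)\geq\frac1{3s}-M-\frac1\ve.
\end{equation}
In particular, $w\in W_A$ when $s$ is small. For $y\in\{z,c\}$, combining
\eqref{e:par} and \eqref{e:big} with \eqref{e:bd1} and \eqref{e:bd2} yields
\begin{align*}
q(w-y)-\delta_A(w)&\leq2q(u)+2q(v)+[u,\hat y]+[v,\hat y]+q(\hat y)\\
&\leq M':=4M+1+(M+2)/\ve.
\end{align*}
For $y=c$ the left side is also nonnegative. Thus \eqref{e:key} implies
$\ve\,\delta_A(w)\leq(M')^2$. Since $M'$ does not depend on $s$, this
contradicts \eqref{e:big} as $s\downarrow0$.
\end{proof}

\begin{corollary}\label{c:null}
Under the assumptions of Theorem~\ref{t:sep}, there exist $w\in W_A$ and
$z\in C$ such that $q(w-z)=0$.
\end{corollary}
\begin{proof}
Take $w\in W_A$ and $z_0\in C$ with $q(w-z_0)<0$, and any $b\in\gra A$. Since
$q(w-b)>0$, the function $q(w-\cdot)$ vanishes at some point of the open
segment between $z_0$ and $b$.
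\end{proof}

Here is the main result.

\begin{theorem}[Converse Br{\o}ndsted--Rockafellar theorem]\label{t:main}
Let $A\colon X\To X^*$ be maximally monotone. Then the following are
equivalent.
\begin{enumerate}
\item $A$ is of type (D), or $A$ is non-enlargeable.
\item In every equivalent norm, $A$ is quasidense at each point of
$\dom F_A$.
\item In every equivalent norm, $A$ is of aligned type (BR).
\item For each $z\in\dom F_A$ there is $r>0$ such that, for every equivalent
norm and every $\eta>0$, some $b\in\gra A$ within $r$ of $z$ satisfies
$q(b-z)<\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
``(i)$\Rightarrow$(ii)'': For type (D), apply Fact~\ref{f:D} in the given
equivalent norm. If $A$ is non-enlargeable, then $\dom F_A=\gra A$, and
\eqref{e:qd} holds trivially at points of the graph.

``(ii)$\Rightarrow$(iii)'': Apply Lemma~\ref{l:qd}.

``(iii)$\Rightarrow$(iv)'': Take $\alpha=\beta=r:=\sqrt{1-\delta_A(z)}$.

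``(iv)$\Rightarrow$(i)'': Suppose that (i) fails. Corollary~\ref{c:null},
applied to $C=\dom F_A$, provides $w\in W_A$ and $z\in\dom F_A$ with
$q(w-z)=0$. Take $r$ from (iv), and use (iv) for the norms \eqref{e:test}. By
\eqref{e:wit},
\[
\delta_A(w)\leq\eta+r\big(\kappa+\rho\|u^{**}\|\big),
\qquad\forall\eta,\kappa,\rho>0.
\]
This is impossible, because $\delta_A(w)>0$.
\end{proof}

For a nonlinear operator, an even smaller set of points decides the type.

\begin{corollary}
Let $A\colon X\To X^*$ be maximally monotone, and suppose that $\gra A$ is
not affine. Then $A$ is of type (D) if and only if, in every equivalent
norm, it is quasidense at each point of $\conv\gra A$.
\end{corollary}
\begin{proof}
``$\Rightarrow$'': Use Fact~\ref{f:D}.
``$\Leftarrow$'': Let $C:=\conv\gra A\subseteq\dom F_A$. By
Fact~\ref{f:aff}, $C\neq\gra A$. By Lemma~\ref{l:qd}, the property in
Theorem~\ref{t:main}(iv) holds at each $z\in C$. Now repeat the proof of
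``(iv)$\Rightarrow$(i)'' with this choice of $C$.
\end{proof}

\begin{remark}
Theorem~\ref{t:sep} contains the theorem of Marques Alves and Svaiter
\cite[Theorem~4.5]{MS10}, which says that an operator with a unique maximally
monotone extension to $\ZZ$ is of type (D) or non-enlargeable. Indeed, suppose
that $A$ is neither. Take $w\in W_A$ and $z\in\dom F_A$ with $q(w-z)<0$, and
set $w_t:=(1-t)w+tz$. By \eqref{e:id}, for $0<t<1$,
\[
\delta_A(w_t)\geq(1-t)\delta_A(w)+t\delta_A(z).
\]
So $w_t\in W_A$ for small $t>0$, while $q(w-w_t)=t^2q(w-z)<0$. Hence $w$ and
$w_t$ lie in different maximally monotone extensions of $A$.
\end{remark}

\subsection{Operators that are isomorphically of type (BR)}

For two large classes of operators, the distance estimate alone forces the
dichotomy. It does so even when the constant in the estimate is arbitrary.

\begin{theorem}\label{t:bri}
Let $A\colon X\To X^*$ be maximally monotone. Suppose that $\gra A$ is
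convex, or that $\ri R_A\neq\varnothing$. Then the following are equivalent.
\begin{enumerate}
\item $A$ is of type (D), or $A$ is non-enlargeable.
\item $A$ is isomorphically of type (BR).
\item For each $z\in\dom F_A$ there is $r>0$ such that, in every equivalent
norm, some point of $\gra A$ is within $r$ of $z$.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication ``(i)$\Rightarrow$(ii)'' is part of Theorem~\ref{t:main}, and
``(ii)$\Rightarrow$(iii)'' is clear. Assume that (iii) holds and (i) fails. We
reach a contradiction under each of the two hypotheses.

\emph{Case 1}: $\gra A$ is convex.

By Fact~\ref{f:aff} and a translation, we may assume that $A$ is a linear
relation. Then $\delta_A$ is invariant under translation by elements of
$\gra A$. The function
\[
\Phi(v):=q(v)-\delta_A(v)=\sup_{b\in\gra A}\big([v,b]-q(b)\big),
\qquad v\in\ZZ,
\]
is convex and satisfies $\Phi(tv)=t^2\Phi(v)$ for $t\neq0$, as well as
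$\Phi(0)=0$. Therefore $\Phi(v+v')\leq2\Phi(v)+2\Phi(v')$.

Fix $w_0\in W_A$ and $z\in\dom F_A\setminus\gra A$. Put $d:=\delta_A(w_0)>0$
and $\ve:=-\delta_A(z)>0$, and take $r$ from (iii). Letting
$\rho,\kappa\downarrow0$ in Lemma~\ref{l:norm}, we see that
\begin{equation}\label{e:r2}
\delta_A(z+u)\leq r^2\quad\text{for every $u\in\ZZ$ with $q(u)=0$}.
\end{equation}

Let $0<\eta<\min\{d,\ve/2\}$. By \eqref{e:delta}, there are
$n\in w_0+\gra A$ and $m\in z+\gra A$ with
\[
d\leq q(n)<d+\eta,\qquad-\ve\leq q(m)<-\ve+\eta.
\]
Thus $\Phi(n)<\eta$ and $\Phi(m)<\eta$. The quadratic polynomial
$\sigma\mapsto q(n+\sigma m)$ has two real roots, whose product is
$q(n)/q(m)$. Let $\sigma$ be a root of smallest modulus, so that
$\sigma^2\leq4d/\ve$, and put $u:=n+\sigma m$. Then $q(u)=0$ and
$\Phi(u)\leq2(1+4d/\ve)\eta$. Moreover,
\[
[u,m]^2=\big([n,m]+2\sigma q(m)\big)^2=[n,m]^2-4q(n)q(m)\geq2d\ve.
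\]
After replacing $u$ by $-u$ if necessary, we have $[u,m]\geq\sqrt{2d\ve}$. For
$t>0$, inequality \eqref{e:r2} now gives
\begin{align*}
r^2\geq\delta_A(z+tu)&=\delta_A(m+tu)=q(m)+t[u,m]-\Phi(m+tu)\\
&\geq-\ve+t\sqrt{2d\ve}-2\eta-4t^2(1+4d/\ve)\eta.
\end{align*}
Let first $\eta\downarrow0$ and then $t\to+\infty$ to obtain a contradiction.

\emph{Case 2}: $\ri R_A\neq\varnothing$.

By Theorem~\ref{t:sep}, there are $w\in W_A$ and $z_0\in\dom F_A$ with
$q(w-z_0)<0$. Move $z_0$ slightly towards a point of $\dom F_A$ whose second
component lies in $\ri R_A$. In this way we may assume that the second
component of $z_0$ lies in $\ri R_A$. The proof of Corollary~\ref{c:null} then
produces $z=(x,x^*)\in\dom F_A$ with
\[
q(w-z)=0\qquad\text{and}\qquad x^*\in\ri R_A.
\]
Write $w-z=(u^{**},u^*)$ and $d:=\delta_A(w)>0$, and take $r$ from (iii). Let
$Y\subseteq X^*$ be the closed linear span of $R_A-x^*$.

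Fix $\kappa>0$. For each $n\in\NN$, choose $b_n=z+(y_n,y_n^*)\in\gra A$ within
$r$ of $z$ for the norm $\|\cdot\|_{1/n,\kappa}$. By Lemma~\ref{l:norm}, after
passing to a subsequence we have
\begin{equation}\label{e:lim}
\scal{y_n}{y_n^*}\leq r^2,\qquad\scal{y_n}{u^*}\to\sigma,\qquad
\|y_n^*-\lambda u^*\|\to0,
\end{equation}
for some $\sigma,\lambda\in\RR$ with $|\sigma|\leq r\kappa$. Each $y_n^*$
belongs to $Y$, and hence so does $\lambda u^*$.

We claim that the restrictions $y_n|_Y$ are bounded in $Y^*$. Let $y^*\in Y$
have sufficiently small norm. Then $z_1:=(x_1,x^*+y^*)\in\dom F_A$ for some
$x_1\in X$. The inequality $q(b_n-z_1)\geq\delta_A(z_1)$ reads
\[
\scal{y_n}{y^*}\leq\scal{y_n}{y_n^*}+\scal{x-x_1}{y_n^*-y^*}-\delta_A(z_1).
\]
By \eqref{e:lim}, the right side is bounded above. The same applies to $-y^*$,
so the claim follows from the uniform boundedness principle.

Now let $b_n'=z+(y_n',y_n'^*)$, $\sigma'$ and $\lambda'$ be obtained in the
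same way from a parameter $\kappa'$; we allow the two sequences to coincide.
Since $y_n'^*-\lambda'u^*$ tends to $0$ in $Y$, the claim gives
\begin{equation}\label{e:cross}
\scal{y_n}{y_n'^*}=\lambda'\scal{y_n}{u^*}+\scal{y_n}{y_n'^*-\lambda'u^*}
\to\lambda'\sigma.
\end{equation}
Use \eqref{e:cross} to pass to the limit in $q(b_n-b_n')\geq0$ and in the
first inequality of \eqref{e:wit}. We obtain
\begin{equation}\label{e:two}
(\sigma-\sigma')(\lambda-\lambda')\geq0\qquad\text{and}\qquad
\sigma(\lambda-1)\geq d.
\end{equation}
By the second inequality, $\sigma$ and $\lambda-1$ are nonzero and have the
same sign. As $\kappa\downarrow0$, we have $\sigma\to0$ and hence
$|\lambda-1|\to+\infty$. So we can select $\kappa$ and $\kappa'$ for which
$\sigma$ and $\sigma'$ have the same sign, $|\sigma'|<|\sigma|$ and
$|\lambda'-1|>|\lambda-1|$. Then $(\sigma-\sigma')(\lambda-\lambda')<0$,
contrary to the first inequality in \eqref{e:two}.
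\end{proof}

The next corollary applies, for instance, when $\conv\ran A$ has an interior
point. It also applies when a single value $A_\ve(x)$ has one, and so covers
the fully enlargeable operators of \cite{BI}.

\begin{corollary}
Let $A\colon X\To X^*$ be maximally monotone with $\inte R_A\neq\varnothing$.
Then $A$ is isomorphically of type (BR) if and only if it is of type (D).
\end{corollary}
\begin{proof}
By Theorem~\ref{t:bri}, we need only show that $A$ is of type (D) if it is
non-enlargeable. In that case $\gra A=\dom F_A$ is affine by
Fact~\ref{f:aff}. Hence $\ran A=R_A$ is an affine set with interior, and so
equals $X^*$. For every $w\in\ZZ$, some $b\in\gra A$ then has the same second
component as $w$, which gives $q(w-b)=0$. Thus $W_A=\varnothing$.
\end{proof}

\subsection{Limiting examples and remarks}

Both examples are built from Gossez's operator \cite{Go72}. Its properties
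below are known (see also \cite{BB}); we verify the ones we use.

\begin{fact}[Gossez]\label{f:G}
Let $e:=(1,1,\ldots)\in\ell^\infty$, and define the continuous skew operator
$G\colon\ell^1\to\ell^\infty$ by
\[
(Gx)_n:=\sum_{i>n}x_i-\sum_{i<n}x_i.
\]
Then the following hold.
\begin{enumerate}
\item There is $y_\infty\in(\ell^\infty)^*$ with
$\|y_\infty\|=\scal{y_\infty}{e}=1$ and
$\scal{y_\infty}{Gx}=-\scal{x}{e}$ for all $x\in\ell^1$.
\item The adjoint $G^*\colon(\ell^\infty)^*\to\ell^\infty$ satisfies
$\scal{y}{G^*y}\leq0$ for all $y\in(\ell^\infty)^*$.
\end{enumerate}
\end{fact}
\begin{proof}
We have $Gx+\scal{x}{e}e\in c_0$ for all $x\in\ell^1$. For (i), take a
norm-one extension of the limit functional. For (ii), write $y=x+y_0$ with
$x\in\ell^1$ and $y_0\in c_0^\perp$, and put $m:=\scal{y_0}{e}$. Then
$G^*y=-Gx-me$ and $\scal{y_0}{Gx}=-m\scal{x}{e}$. Hence
$\scal{y}{G^*y}=-m^2$.
\end{proof}

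The first example answers the question in \cite[Section~2.1]{BY}. It shows
that type (BR) can be destroyed by an arbitrarily small change of the norm.
It also shows that one norm does not suffice in Theorem~\ref{t:bri}.

\begin{example}[Dependence on the norm]\label{e:norm}
Let $X:=\ell^1\times\RR$ and $A(x,t):=(Gx,t)$. For $0\leq\theta<1$, set
\[
\tn{(x,t)}_\theta:=\Big(\|x\|_1^2+\big(t+\theta\scal{x}{e}\big)^2\Big)^{1/2}.
\]
Then $A$ is continuous, linear and maximally monotone. It is of type (BR)
for $\tn{\cdot}_\theta$ if and only if $\theta=0$.
\end{example}
\begin{proof}
Since $G$ is skew, $\delta_A\big((x,t),(x^*,t^*)\big)$ equals
$-\tfrac14(t-t^*)^2$ if $x^*=Gx$, and equals $-\infty$ otherwise. In
particular, $A$ is maximally monotone.

Let $\theta=0$, $x^*=Gx$ and $\alpha\beta>\tfrac14(t-t^*)^2$. Then
$\alpha+\beta>|t-t^*|$, so some $s\in\RR$ satisfies $|t-s|<\alpha$ and
$|t^*-s|<\beta$. The point $\big((x,s),(Gx,s)\big)$ verifies \eqref{e:br}.

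Now let $0<\theta<1$. The dual norm is given by
\[
\tn{(x^*,t^*)}_\theta^2=\|x^*-\theta t^*e\|_\infty^2+(t^*)^2,
\]
and the bidual norm has the same formula as the norm of $X$. Put
$u^{**}:=(-\theta y_\infty,1)$, $u^*:=(-\theta e,-1)$ and $u:=(u^{**},u^*)$.
Then
\[
\tn{u^*}_\theta=1,\qquad\nu:=\tn{u^{**}}_\theta=\sqrt{1-\theta^2+\theta^4}<1.
\]
By Fact~\ref{f:G}(i), $[u,b]=0$ for all $b\in\gra A$. The point
$z:=\big((0,0),(0,1)\big)$ satisfies $\delta_A(z)=-\tfrac14$ and $[u,z]=1$.
Take $\alpha=\beta:=1/(1+\nu)>\thalb$. A point $b\in\gra A$ satisfying
\eqref{e:br} would give $1=[u,z-b]<\nu\beta+\alpha=1$, which is absurd.
\end{proof}

Without alignment and without the hypotheses of Theorem~\ref{t:bri}, the
dichotomy fails. The counterexample is the sum of a linear operator and a
normal cone operator, a class treated in \cite[Section~5]{BBY}.

\begin{example}[Half-space]\label{e:half}
Let $X:=\ell^1$, $H:=\menge{x\in X}{\scal{x}{e}\geq0}$ and $A:=G+N_H$. Then
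$A$ is maximally monotone and isomorphically of type (BR). However, $A$ is
enlargeable and is not of type (D).
\end{example}
\begin{proof}
The linear bijection $(x,x^*)\mapsto(x,x^*+Gx)$ of $Z$ preserves $q$ and maps
$\gra N_H$ onto $\gra A$. Hence $A$ is maximally monotone. By Fact~\ref{f:N},
$\dom F_A$ consists of the points
\begin{equation}\label{e:dom}
z=(x,Gx-\lambda e)\quad\text{with}\quad p:=\scal{x}{e}\geq0,\ \lambda\geq0,
\end{equation}
and at such a point $\delta_A(z)=-p\lambda$. Thus $z\in\gra A$ exactly when
$p\lambda=0$, and $A$ is enlargeable. For $z\in\gra A$ as in \eqref{e:dom},
Fact~\ref{f:G}(i) gives
\[
q\big((y_\infty,e)-z\big)=\scal{y_\infty-x}{e-Gx+\lambda e}=1+\lambda\geq1.
\]
So $A$ is not of type (D).

Now let $\|\cdot\|$ be any equivalent norm. Let $z$ be as in \eqref{e:dom},
with $\alpha\beta>p\lambda$. We may assume that $p,\lambda>0$. Consider the
convex symmetric set
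\[
\Gamma:=\menge{(\scal{\xi}{e},\mu)\in\RR^2}
{\xi\in X,\ \|\xi\|<\alpha,\ \|G\xi+\mu e\|<\beta}.
\]
We claim that $\Gamma$ is not contained in the open rectangle
$\left]-p,p\right[\times\left]-\lambda,\lambda\right[$.

Suppose that it is. Give $Z$ the norm
$\max\{\|\xi\|/\alpha,\|\xi^*\|/\beta\}$. On the subspace of all points
$(\xi,G\xi+\mu e)$, the linear functional $\scal{\xi}{e}/p+\mu/\lambda$ then has
norm at most $2$. By the Hahn--Banach theorem, there is
$u=(u^{**},u^*)\in\ZZ$ with $\beta\|u^{**}\|+\alpha\|u^*\|\leq2$ and
\[
\scal{u^{**}}{G\xi+\mu e}+\scal{\xi}{u^*}
=\frac{\scal{\xi}{e}}{p}+\frac\mu\lambda,\qquad\forall\xi\in X,\ \forall\mu\in\RR.
\]
Hence $\scal{u^{**}}{e}=1/\lambda$ and $u^*=e/p-G^*u^{**}$. By
Fact~\ref{f:G}(ii),
\[
\frac1{p\lambda}\leq q(u)\leq\|u^{**}\|\,\|u^*\|\leq\frac1{\alpha\beta}.
\]
This contradicts $\alpha\beta>p\lambda$, and the claim is proved.

By convexity, $\Gamma$ meets the boundary of the rectangle. By symmetry, it
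meets the left side or the top side. For the corresponding $\xi$ and $\mu$, the
numbers $\scal{x+\xi}{e}$ and $\lambda-\mu$ are nonnegative, and one of them is
zero. Therefore
\[
z+(\xi,G\xi+\mu e)=\big(x+\xi,\,G(x+\xi)-(\lambda-\mu)e\big)
\]
belongs to $\gra A$, and it satisfies \eqref{e:br}.
\end{proof}

\begin{remark}
Example~\ref{e:half} shows that the condition $q(b-z)<\eta$ cannot be deleted
from Theorem~\ref{t:main}(iv). Since $\dom A=H$, it also shows that the
hypothesis $\ri R_A\neq\varnothing$ in Theorem~\ref{t:bri} cannot be replaced
by $\inte\dom A\neq\varnothing$. We do not know a description of all operators
that are isomorphically of type (BR) when neither hypothesis of
Theorem~\ref{t:bri} holds.
\end{remark}

\section{Sums of operators}\label{s:sums}

In this section the norm is fixed, and the operator is perturbed instead.
For $e^*,f^*\in X^*$, let $e^*\otimes f^*$ denote the map
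$x\mapsto\scal{x}{e^*}f^*$. The sum of a maximally monotone operator and
$e^*\otimes e^*$ need not be maximally monotone, by the recent counterexample
of Yang \cite{Yang} to Rockafellar's sum conjecture. This is why we defined
type (BR) without assuming maximality. For $K\geq1$, we say that $A$ is
\emph{of type (BR) with constant $K$} if \eqref{e:br} can be achieved whenever
$-K\delta_A(z)<\alpha\beta$.

A related use of a rank-one term, to produce particular operators that are
not of type (BR), appears in \cite[Proposition~2.5]{BY}. The next theorem
shows that such a term exposes every failure of type (D).

\begin{theorem}[Rank-one perturbations]\label{t:rank1}
Let $A\colon X\To X^*$ be maximally monotone. Then the following are
equivalent.
\begin{enumerate}
\item $A$ is of type (D).
\item $A+e^*\otimes e^*$ is of type (BR) for every $e^*\in X^*$.
\item There is $K\geq1$ such that $A+e^*\otimes e^*$ is of type (BR) with
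constant $K$ for every $e^*\in X^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
``(i)$\Rightarrow$(ii)'': The map $e^*\otimes e^*$ is the subdifferential of
the continuous convex function $\thalb\scal{\cdot}{e^*}^2$. Apply
Fact~\ref{f:sum} and Fact~\ref{f:D}.

``(ii)$\Rightarrow$(iii)'': Take $K=1$.

``(iii)$\Rightarrow$(i)'': Suppose that there is $w=(w^{**},w^*)\in W_A$. Put
$d:=\delta_A(w)$ and $\tau:=1/K$. Choose $c\in\gra A$ such that $Q:=q(w-c)$
satisfies
\begin{equation}\label{e:Q}
(1-\tau/2)\,Q<d.
\end{equation}
Translating $\gra A$ merely translates the graphs of the sums in (iii). We may
therefore assume that $c=0$, so that $Q=\scal{w^{**}}{w^*}>0$. Set
\[
B:=A+Q^{-1}w^*\otimes w^*,\qquad z:=(0,\tau w^*),\qquad
w':=(w^{**},\tau w^*).
\]
Each point of $\gra B$ has the form $b=(a,a^*+\mu w^*)$, where
$(a,a^*)\in\gra A$ and $\mu=\scal{a}{w^*}/Q$. Since $\scal{a}{a^*}\geq0$ and
$\mu^2-\tau\mu\geq-\tau^2/4$, we have
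\begin{align}
q(z-b)&=\scal{a}{a^*}+Q(\mu^2-\tau\mu)\geq-Q\tau^2/4,\label{e:r1}\\
q(w'-b)&=q\big(w-(a,a^*)\big)+Q(\mu^2-\tau\mu+\tau-1)\notag\\
&\geq d-Q+Q(\tau-\tau^2/4).\label{e:r3}
\end{align}
Let $\gamma>Q\tau/4$. By \eqref{e:r1}, $-K\delta_B(z)<\gamma$. So (iii), with
$\alpha=n$ and $\beta=\gamma/n$, provides $b_n=(x_n,x_n^*)\in\gra B$ with
$\|x_n\|<n$ and $\|\tau w^*-x_n^*\|<\gamma/n$. Consequently,
\[
q(w'-b_n)=q(z-b_n)+\scal{w^{**}}{\tau w^*-x_n^*}
\leq\gamma+\gamma\|w^{**}\|/n.
\]
Compare this with \eqref{e:r3}, and let $n\to\infty$ and then
$\gamma\downarrow Q\tau/4$. As $\tau\leq1$, we obtain
\[
d\leq Q\big(1-\tau+\tau^2/4+\tau/4\big)\leq(1-\tau/2)\,Q.
\]
This contradicts \eqref{e:Q}. Hence $W_A=\varnothing$, and $A$ is of type (D).
\end{proof}

\begin{corollary}
Let $\mathcal C$ be a class of maximally monotone operators on $X$ that is
closed under addition of the maps $e^*\otimes e^*$. Then every member of
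$\mathcal C$ is of type (BR) if and only if every member is of type (D). In
particular, this holds for the class of continuous monotone linear operators.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{t:rank1} with Fact~\ref{f:D}.
\end{proof}

A nonzero map $e^*\otimes e^*$ is enlargeable, and no non-enlargeable
exception is left in Theorem~\ref{t:rank1}. If we add only skew maps, which
are non-enlargeable, then the dichotomy of Theorem~\ref{t:main} returns.

\begin{theorem}[Skew perturbations]\label{t:skew}
Let $A\colon X\To X^*$ be maximally monotone. Then $A$ is of type (D) or
non-enlargeable if and only if
\[
A+f^*\otimes e^*-e^*\otimes f^*
\]
is of aligned type (BR), in the given norm, for all $e^*,f^*\in X^*$.
\end{theorem}
\begin{proof}
Given $e^*,f^*\in X^*$, define
\[
Sy^{**}:=\scal{y^{**}}{f^*}e^*-\scal{y^{**}}{e^*}f^*,\qquad
\Sigma(y^{**},y^*):=(y^{**},y^*+Sy^{**}).
\]
Then $\Sigma$ is a linear bijection of $\ZZ$ which preserves $q$, maps $Z$ onto
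$Z$, and maps $\gra A$ onto the graph of $B:=A+S|_X$. Hence $B$ is maximally
monotone and
\begin{equation}\label{e:shear}
\delta_B\circ\Sigma=\delta_A.
\end{equation}

``$\Rightarrow$'': By \eqref{e:shear} and Fact~\ref{f:D}, $B$ is also of type
(D) or non-enlargeable. Apply Theorem~\ref{t:main} to $B$.

``$\Leftarrow$'': Suppose that $A$ is enlargeable and not of type (D). By
Corollary~\ref{c:null}, there are $w\in W_A$ and $z\in\dom F_A$ such that
$w-z=(u^{**},u^*)$ satisfies $\scal{u^{**}}{u^*}=0$. Since $w\notin Z$, we have
$u^{**}\neq0$. Take $f^*:=u^*$, and choose $e^*$ with $\scal{u^{**}}{e^*}=1$.
Then $Su^{**}=-u^*$, and so
\[
\Sigma w-\Sigma z=(u^{**},0).
\]
Write $\Sigma z=(x,x^*)$ and $\gamma:=1-\delta_A(z)$. Apply the hypothesis to
$B$ at $\Sigma z$, with $\alpha=n$, $\beta=\gamma/n$ and $\eta=1/n$. This gives
$b_n=(x_n,x_n^*)\in\gra B$ with $\|x^*-x_n^*\|<\gamma/n$ and
$q(\Sigma z-b_n)<1/n$. By \eqref{e:shear},
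\[
0<\delta_A(w)\leq q(\Sigma w-b_n)=q(\Sigma z-b_n)+\scal{u^{**}}{x^*-x_n^*}
\leq\frac{1+\gamma\|u^{**}\|}{n}.
\]
Letting $n\to\infty$ gives a contradiction.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BBBRW} S.~Bartz, H.H.~Bauschke, J.M.~Borwein, S.~Reich and X.~Wang,
Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative,
\emph{Nonlinear Anal.} 66 (2007), 1198--1223.

\bibitem{BB} H.H.~Bauschke and J.M.~Borwein, Maximal monotonicity of dense
type, local maximal monotonicity, and monotonicity of the conjugate are all
the same for continuous linear operators, \emph{Pacific J. Math.} 189 (1999),
1--20.

\bibitem{BBWY1} H.H.~Bauschke, J.M.~Borwein, X.~Wang and L.~Yao, Construction
of pathological maximally monotone operators on non-reflexive Banach spaces,
\emph{Set-Valued Var. Anal.} 20 (2012); arXiv:1108.1463.

\bibitem{BBWY2} H.H.~Bauschke, J.M.~Borwein, X.~Wang and L.~Yao, Every
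maximally monotone operator of Fitzpatrick--Phelps type is actually of dense
type, \emph{Optim. Lett.} 6 (2012); arXiv:1104.0750.

\bibitem{BWY} H.H.~Bauschke, X.~Wang and L.~Yao, Monotone linear relations:
maximality and Fitzpatrick functions, \emph{J. Convex Anal.} 16 (2009);
arXiv:0805.4256.

\bibitem{BBY} J.M.~Borwein, R.~Burachik and L.~Yao, Monotone operators without
enlargements, arXiv:1110.3102.

\bibitem{BY} J.M.~Borwein and L.~Yao, Recent progress on monotone operator
theory, arXiv:1210.3401.

\bibitem{BR} A.~Br{\o}ndsted and R.T.~Rockafellar, On the subdifferentiability
of convex functions, \emph{Proc. Amer. Math. Soc.} 16 (1965), 605--611.

\bibitem{BI} R.S.~Burachik and A.N.~Iusem, On non-enlargeable and fully
enlargeable monotone operators, \emph{J. Convex Anal.} 13 (2006), 603--622.

\bibitem{BIS} R.S.~Burachik, A.N.~Iusem and B.F.~Svaiter, Enlargement of
monotone operators with applications to variational inequalities,
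\emph{Set-Valued Anal.} 5 (1997), 159--180.

\bibitem{Fitz} S.~Fitzpatrick, Representing monotone operators by convex
functions, \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988),
59--65.

\bibitem{Go71} J.-P.~Gossez, Op\'erateurs monotones non lin\'eaires dans les
espaces de Banach non r\'eflexifs, \emph{J. Math. Anal. Appl.} 34 (1971),
371--395.

\bibitem{Go72} J.-P.~Gossez, On the range of a coercive maximal monotone
operator in a nonreflexive Banach space, \emph{Proc. Amer. Math. Soc.} 35
(1972), 88--92.

\bibitem{MS08} M.~Marques Alves and B.F.~Svaiter, Br{\o}ndsted--Rockafellar
property and maximality of monotone operators representable by convex
functions in non-reflexive Banach spaces, \emph{J. Convex Anal.} 15 (2008),
693--706.

\bibitem{MS09} M.~Marques Alves and B.F.~Svaiter, Maximal monotone operators
with a unique extension to the bidual, \emph{J. Convex Anal.} 16 (2009);
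arXiv:0805.4604.

\bibitem{MS10} M.~Marques Alves and B.F.~Svaiter, On Gossez type (D) maximal
monotone operators, \emph{J. Convex Anal.} 17 (2010); arXiv:0903.5332.

\bibitem{Si96} S.~Simons, The range of a monotone operator, \emph{J. Math.
Anal. Appl.} 199 (1996), 176--201.

\bibitem{Si99} S.~Simons, Maximal monotone multifunctions of
Br{\o}ndsted--Rockafellar type, \emph{Set-Valued Anal.} 7 (1999), 255--294.

\bibitem{Si08} S.~Simons, \emph{From Hahn--Banach to Monotonicity}, Springer,
2008.

\bibitem{Si14} S.~Simons, ``Densities'' and maximal monotonicity~I,
arXiv:1407.1100.

\bibitem{SV} B.F.~Svaiter, Non-enlargeable operators and self-cancelling
operators, \emph{J. Convex Anal.} 17 (2010); arXiv:0807.1090.

\bibitem{VZ} M.D.~Voisei and C.~Z\u{a}linescu, Strongly-representable monotone
operators, \emph{J. Convex Anal.} 16 (2009), 1011--1033.

\bibitem{Yang} W.~Yang, Nonmaximal sums of maximally monotone operators under
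Rockafellar's constraint qualification, arXiv:2609.10487.

\end{thebibliography}

\end{document}
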